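# The $p$-SBL Algorithms Beyond $p=1$: From a Sharper Majorizer to Linear Convergence to Local Minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $p$-SBL algorithms are multiplicative updates for sparse Bayesian learning (SBL), with Tipping's rule as the case $p=1$. Balaji, Chen, Cabric and Rao derived them from a common majorizer and stated that they converge to a stationary point for $0<p\le1$. In this work we improve the majorizer, the range of $p$ and the conclusion. Let $s\ge4$ bound the ratio of the largest eigenvalue of the sample covariance to the noise variance. First, we construct a tighter separable majorizer whose exponent $1-1/s$ is the best possible. It yields convergence for $0<p<1+1/(s-1)$, for every measurement matrix and all measurements. Second, we show that for almost all measurements the convergence is linear, and that almost every initialization leads to a local minimum. Finally, we show that the range is sharp up to $O(s^{-2})$: for $s>6$ and any $p>1+1/(s-3)$, the iterates can cycle.

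## I. Introduction

Sparse signal recovery from multiple measurement vectors starts from $L$ snapshots
$$y_l=\Phi x_l+n_l,\qquad l\in[L].\tag{1}$$
The $N\times M$ matrix $\Phi$ is known, the vectors $x_l$ share a small support, and the noise is white Gaussian with known variance $\sigma^2>0$. Sparse Bayesian learning (SBL) [2], [3] attaches a variance $\gamma[i]$ to each column of $\Phi$ and fits these variances by maximum likelihood. The problem is non-convex, so the estimate depends on the algorithm that computes it.

*Majorizers for SBL:* The standard algorithms are expectation-maximization (EM-SBL) [3] and the multiplicative update of MacKay and Tipping (MU-SBL) [2], [4]. Raising the multiplier of MU-SBL to a power $p$ gives the $p$-SBL family [1], [7]. The case $p=1/2$ was obtained by majorization-minimization (MM) in [5], and for variance components in [6]. The closest work to ours is that of Balaji, Chen, Cabric and Rao [1]. Their Theorem 1 gives one majorizer for EM-SBL and for all $0<p\le1$, and states convergence to a stationary point in that range. A footnote suggests that perturbing the algorithm would likely lead to a local minimum.

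*Convergence of SBL algorithms:* Yu, Shen and Song [8] compare the rates of the classical rules on the denoising problem. Ollila et al. [9] design other, damped, algorithms, for which they prove a sublinear stationarity rate and that accumulation points satisfy the Karush–Kuhn–Tucker (KKT) conditions. The large-system analysis in [10] assumes that the selected stationary point has a positive definite Hessian on its support. Badeau, Bertin and Vincent [11] use the exponent of a multiplicative update as a step size and study the local stability of solutions.

Two questions remain. *How large can $p$ be? Does the unperturbed algorithm find a local minimum, and how fast?* Our contributions are the following.

1. We derive a separable majorizer that lies below the one in [1] and depends on one extra number, the signal-to-noise ratio (SNR) $s$. It extends descent and convergence to $0<p<1+1/(s-1)$.
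2. For every $\Phi$ and almost all measurements, we prove linear convergence from every initialization, and convergence to a local minimum from almost every initialization. To our knowledge this is new even for $p=1/2$ and $p=1$. No rank or coherence condition is needed, and the minima need not be isolated.
3. We show that the exponent in the majorizer cannot be lowered, and that the range of $p$ cannot be extended past $1+1/(s-3)$ when $s>6$.

### A. Notation and Outline

The results hold over both the real and the complex field, and $(\cdot)^H$ is the conjugate transpose. We write $[M]=\{1,\dots,M\}$, and $\gamma[i]$ for the $i$th entry of $\gamma$. Products, quotients, powers and inequalities of vectors are entrywise. The order $\preceq$ is the positive semidefinite order, and functions of Hermitian matrices act on the eigenvalues. "Null" and "almost every" refer to Lebesgue measure.

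Section II recalls SBL. Section III states the majorizer and the convergence theorem, and Section IV addresses their sharpness. The appendices contain the proofs.

## II. Sparse Bayesian Learning

Let $\phi_1,\dots,\phi_M$ be the columns of $\Phi$, all nonzero. Put $Y=[y_1,\dots,y_L]$ and $R=YY^H/L$. SBL minimizes
$$f(\gamma)=\log\det\Sigma(\gamma)+\operatorname{tr}\big(\Sigma(\gamma)^{-1}R\big),\qquad \Sigma(\gamma)=\sigma^2I+\sum_{i=1}^M\gamma[i]\phi_i\phi_i^H,\tag{2}$$
over $\gamma\ge0$. Following [1], define
$$T_1(\gamma)[i]=\phi_i^H\Sigma^{-1}R\,\Sigma^{-1}\phi_i,\qquad T_2(\gamma)[i]=\phi_i^H\Sigma^{-1}\phi_i,$$
and let $\rho=T_1/T_2$. The gradients of the two terms of $f$ are $T_2$ and $-T_1$. We call $\gamma\ge0$ *stationary* if $\nabla f(\gamma)$ vanishes on the support of $\gamma$. A stationary point with $\nabla f(\gamma)\ge0$ is a *KKT point*.

**Definition 1.** A problem has *SNR at most $s$* if $R\preceq s\sigma^2I$.

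Every problem satisfies this with $s=\max\{4,\lambda_{\max}(R)/\sigma^2\}$. Since $\Sigma\succeq\sigma^2I$, the condition implies $0\le\rho\le s$.

### A. Classical SBL Algorithms

*1) EM-SBL:* The update is $\gamma_{j+1}=\gamma_j+\big(T_1(\gamma_j)-T_2(\gamma_j)\big)\gamma_j^2$.

*2) $p$-SBL:* The update is
$$\gamma_{j+1}=h(\gamma_j),\qquad h(\gamma)=\rho(\gamma)^p\,\gamma.\tag{3}$$
Its fixed points are the stationary points, and $p=1$ is MU-SBL.

## III. MM-Based SBL Algorithms Beyond $p=1$

### A. A Sharper Majorizer

For $\gamma,\hat\gamma>0$, define
$$g_\alpha(\gamma;\hat\gamma)=f(\hat\gamma)+\sum_{i=1}^M\big(\gamma[i]-\hat\gamma[i]\big)\left(T_2(\hat\gamma)[i]-T_1(\hat\gamma)[i]\Big(\frac{\hat\gamma[i]}{\gamma[i]}\Big)^{\alpha}\right).\tag{4}$$
The majorizer of [1] is $g_1$. The function $g_\alpha$ is nondecreasing in $\alpha$, so a smaller $\alpha$ gives a tighter bound.

**Theorem 1.** *Let the SNR be at most $s$, where $s\ge4$, and let $\alpha=1-1/s$. Then*
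$$f(\gamma)\le g_\alpha(\gamma;\hat\gamma)\qquad\text{for all }\gamma,\hat\gamma>0.$$
*Moreover, $g_\alpha(\gamma;\hat\gamma)\le f(\hat\gamma)$ whenever each ratio $\gamma[i]/\hat\gamma[i]$ lies between $1$ and $\rho(\hat\gamma)[i]^{1/\alpha}$. This includes the EM-SBL update.*

*Proof.* See Appendix A. ∎

### B. Convergence of $p$-SBL to Local Minima

**Theorem 2.** *Let the SNR be at most $s$, where $s\ge4$. Put $\alpha=1-1/s$, and run (3) with*
$$0<p<1+\frac1{s-1}.$$

*(a) For every $\gamma_0\ge0$, writing $\rho_j=\rho(\gamma_j)$,*
$$f(\gamma_j)-f(\gamma_{j+1})\ge\sum_{i=1}^M\gamma_j[i]\,T_2(\gamma_j)[i]\,\big(\rho_j[i]^p-1\big)\big(\rho_j[i]^{1-\alpha p}-1\big)\ge0.\tag{5}$$
*The sequence $\gamma_j$ converges to a stationary point $\gamma_*$, which is a KKT point if all iterates are positive.*

*There is also a null set of matrices $Y$, depending only on $\Phi$, $\sigma^2$ and $L$, outside which the following hold.*

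*(b) For every $\gamma_0\ge0$ there are $C<\infty$ and $q<1$ such that $\|\gamma_j-\gamma_*\|\le Cq^j$ for all $j$.*

*(c) For almost every $\gamma_0>0$, the limit is a local minimum of $f$ on $\mathbb R_+^M$. More precisely, $\nabla f(\gamma_*)[i]>0$ whenever $\gamma_*[i]=0$, and there is $c>0$ such that*
$$f(\gamma)\ge f(\gamma_*)+c\,\|\Sigma(\gamma)-\Sigma(\gamma_*)\|_F^2\tag{6}$$
*for all $\gamma\ge0$ near $\gamma_*$. If the problem is real, $L=1$, and no two columns of $\Phi$ are parallel, then this limit has at most $N$ nonzero entries.*

*Proof.* See Appendix B. ∎

*Remarks:*

1. For $p\le1$, convergence to a stationary point is the assertion of [1, Theorem 1]. The argument given there concerns descent, so we include a proof that the iterates converge. The new content is the range $p>1$, the bound (5), and parts (b) and (c).
2. An MU-SBL step leaves the value of $g_1$ unchanged. With $g_\alpha$, the same step has the explicit decrease (5), with $1-\alpha p=1/s$.
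3. Under (1), the matrix $Y$ has a density, so the exceptional set has probability zero. Drawing $\gamma_0$ independently from any density on the positive orthant therefore gives a local minimum with probability one. The perturbations suggested in [1] are not needed.
4. In (c), each discarded coordinate shrinks asymptotically by the factor $\rho(\gamma_*)[i]^p<1$ per iteration. For a given limit, this is consistent with the faster convergence observed in [1] for larger $p$.
5. Several tools come from earlier work. Part (a) uses the convergence theorem of [12]. The use of Sard's theorem to make optimality conditions generic follows [16]. The saddle avoidance argument follows the scheme of [13], which was applied to multiplicative weights in [14] and to maps with singular Jacobians in [15]. The sparsity of local minima of SBL goes back to [3]. The Fourier comparison in Appendix A is a technique from the theory of matrix means [17].

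***Beamforming interpretation:*** In the interpretation of [1], $\rho[i]$ is the measured output power of the beamformer $\Sigma^{-1}\phi_i$ divided by the power that the model predicts. The largest such mismatch, over all directions and all $\gamma$, is $\lambda_{\max}(R)/\sigma^2$. The condition in Theorem 2 reads $1/p+1/s>1$. Thus the smaller the possible mismatch, the more strongly the algorithm may correct it.

## IV. Sharpness of the Majorizer and of the Range

**Theorem 3.** *The following hold for real problems with $L=1$.*

*(a) Let $s\ge4$ and $\alpha<1-1/s$. There is a problem with SNR at most $s$ for which $g_\alpha$ does not majorize $f$.*

*(b) Let $s>6$ and $p>1+1/(s-3)$. There is a problem with SNR at most $s$ for which (3) has a positive orbit of period exactly two.*

*(c) Let $C>1$, let $s$ be sufficiently large, and put $p=1+C/s$. There are a matrix $\Phi$ and a nonempty open set of pairs $(y,\gamma_0)$, with SNR at most $s$ and $\gamma_0>0$, on which (3) does not converge.*

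*Proof.* See Appendix C. ∎

Let $p^*(s)$ be the largest number such that, for all $0<p<p^*(s)$, the iteration (3) converges on every problem with SNR at most $s$ from every positive initialization. Theorems 2 and 3 give
$$1+\frac1{s-1}\;\le\;p^*(s)\;\le\;1+\frac1{s-3},\qquad s>6.$$
The gain over $p=1$ is therefore small at high SNR, and necessarily so. No fixed $p>1$ works for all problems. By Theorem 3(c), the coefficient of $1/s$ cannot be increased even if null sets of measurements and initializations are discarded.

The examples in (b) and (c) can be made as overcomplete as desired by repeating columns, because the total variance of the copies of a column obeys the original recursion.

## V. Conclusion and Future Work

We sharpened the common majorizer of EM-SBL and $p$-SBL, and located the largest admissible exponent at $1+1/s+O(s^{-2})$. For almost all measurements, randomly initialized $p$-SBL converges linearly to a local minimum throughout the range of Theorem 2. The exact value of $p^*(s)$ between our two bounds remains open. Theorem 2(c) does not cover a prescribed initialization such as the all-ones vector, and the constants in the linear rate depend on the problem and on $\gamma_0$. Removing these restrictions is left for future work.

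## Appendix A: Proof of Theorem 1

The bound $g_1$ discards the curvature of the log-determinant and a remainder in the data term. We keep both, and show that together they pay for lowering the exponent.

Put $\beta=1/s=1-\alpha$, $\hat\Sigma=\Sigma(\hat\gamma)$ and $r_i=\gamma[i]/\hat\gamma[i]$. Define
$$a_i=\sqrt{\hat\gamma[i]}\,\hat\Sigma^{-1/2}\phi_i,\qquad \Pi=\beta\,\hat\Sigma^{-1/2}R\,\hat\Sigma^{-1/2},\qquad K=\hat\Sigma^{-1/2}\Sigma(\gamma)\hat\Sigma^{-1/2}.$$
With $N_0=\sigma^2\hat\Sigma^{-1}$, we have
$$I=N_0+\sum_ia_ia_i^H,\qquad K=N_0+\sum_ir_ia_ia_i^H,\qquad 0\preceq\Pi\preceq N_0.\tag{7}$$
In particular, $\Pi\preceq I$ and $\Pi\preceq K$. Also, $\hat\gamma[i]T_2(\hat\gamma)[i]=\|a_i\|^2$ and $\hat\gamma[i]T_1(\hat\gamma)[i]=s\,a_i^H\Pi a_i$.

For $x>0$, let
$$b(x)=x-1-\log x,\qquad \chi(x)=(x-1)(1-x^{-\alpha}),$$
$$\psi(x)=s\left(\frac{(x-1)^2}{x}-\chi(x)\right)=\frac{(x-1)(x^\beta-1)}{\beta x}.$$
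From the definitions,
$$f(\gamma)-f(\hat\gamma)=\operatorname{tr}\log K+s\operatorname{tr}\big(\Pi(K^{-1}-I)\big),$$
$$g_\alpha(\gamma;\hat\gamma)-f(\hat\gamma)=\operatorname{tr}\big((I-s\Pi)(K-I)\big)+s\sum_i\chi(r_i)\,a_i^H\Pi a_i.$$
Subtracting gives
$$g_\alpha(\gamma;\hat\gamma)-f(\gamma)=\operatorname{tr}b(K)+s\sum_i\chi(r_i)\,a_i^H\Pi a_i-s\operatorname{tr}\big(\Pi(K-I)^2K^{-1}\big).\tag{8}$$

For Hermitian $U$, let $Q(U)=\operatorname{tr}(\Pi U\Pi U)=\|\Pi^{1/2}U\Pi^{1/2}\|_F^2$. For $t>0$ and $|\nu|<1$, define
$$V_t=(K-I)(K+tI)^{-1},\qquad J_\nu=\int_0^\infty t^\nu\,Q\big(K^{-(\alpha+\nu)/2}V_t\big)\,dt<\infty.$$

### A. The Remainder in the Data Term

Let $U_i=\frac{r_i-1}{r_i+t}I-V_t$. Expanding the product gives
$$0\preceq\sum_i(r_i+t)U_ia_ia_i^HU_i=\sum_i\frac{(r_i-1)^2}{r_i+t}a_ia_i^H-2(K-I)V_t+V_t\Big(\sum_i(r_i+t)a_ia_i^H\Big)V_t.$$
By (7), the last sum is at most $K+tI-(1+t)\Pi$. Hence
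$$\sum_i\frac{(r_i-1)^2}{r_i+t}a_ia_i^H\succeq(K-I)^2(K+tI)^{-1}+(1+t)V_t\Pi V_t.\tag{9}$$
Let $c_0=\sin(\pi\beta)/\pi$. The formula $x^{-\alpha}=c_0\int_0^\infty t^{-\alpha}(x+t)^{-1}dt$ implies
$$\chi(x)=c_0\int_0^\infty\frac{(x-1)^2}{x+t}\,\frac{t^{-\alpha}}{1+t}\,dt.$$
Take the trace of (9) against $\Pi$ and integrate with the weight $c_0t^{-\alpha}/(1+t)$. This yields
$$\sum_i\chi(r_i)\,a_i^H\Pi a_i\ge\operatorname{tr}\big(\Pi\chi(K)\big)+c_0J_{-\alpha}.$$
By (8), the majorization will follow from
$$\operatorname{tr}\big(\Pi\psi(K)\big)\le\operatorname{tr}b(K)+sc_0J_{-\alpha}.\tag{10}$$

### B. Three Inequalities

**Lemma 1.** *If $|\nu|\le\alpha$, then $J_\nu\le J_{-\alpha}$.*

*Proof.* Let $K=\sum_kx_kP_k$ be the spectral decomposition. The matrices $B_k=(x_k-1)x_k^{-(1+\alpha)/2}\Pi^{1/2}P_k\Pi^{1/2}$ do not depend on $\nu$. Substituting $t=e^u$ gives
$$J_\nu=\int_{\mathbb R}\Big\|\sum_k\varphi_\nu(u-\log x_k)B_k\Big\|_F^2du,\qquad\varphi_\nu(u)=\frac{e^{(1+\nu)u/2}}{1+e^u}.$$
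For $0<\operatorname{Re}z<1$, we have $\int_{\mathbb R}e^{zu}(1+e^u)^{-1}du=\pi/\sin(\pi z)$. Plancherel's theorem therefore gives
$$J_\nu=\frac\pi2\int_{\mathbb R}\frac{\big\|\sum_kx_k^{-\mathrm i\omega}B_k\big\|_F^2}{\cos^2(\pi\nu/2)+\sinh^2(\pi\omega)}\,d\omega,$$
which is nondecreasing in $|\nu|$. ∎

**Lemma 2.** *If $2\beta\le\xi\le\frac12+\beta$, then*
$$\operatorname{tr}\big(\Pi K^{-1}(I+K^\xi)\,b(K)\big)\le\operatorname{tr}b(K)+sc_0J_{-\alpha}.$$

*Proof.* The Löwner–Heinz theorem [18] states that $0\preceq A\preceq B$ implies $A^\theta\preceq B^\theta$ for $0<\theta\le1$. Since $\Pi\preceq I$ and $\Pi\preceq K$, it gives $\Pi\preceq\Pi^{1-\xi}\preceq K^{1-\xi}$. Thus
$$\operatorname{tr}\big((K-\Pi)\,U\,(K^{1-\xi}-\Pi)\,U\big)\ge0$$
for every Hermitian $U$. Choose $U=K^{\xi/2-1}V_t$, which commutes with $K$. Expanding,
$$\operatorname{tr}\big(\Pi K^{-1}(I+K^\xi)V_t^2\big)\le\operatorname{tr}V_t^2+Q\big(K^{\xi/2-1}V_t\big).\tag{11}$$
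We integrate (11) with the weight $t/(1+t)$, using
$$b(x)=\int_0^\infty\frac t{1+t}\,\frac{(x-1)^2}{(x+t)^2}\,dt.$$
It remains to bound the last term. Put $\nu=1+\beta-\xi$, so that $\nu\in[\frac12,\alpha]$ and $\xi/2-1=-(\alpha+\nu)/2$. Then
$$\max_{t>0}\frac{t^{1-\nu}}{1+t}=\nu^\nu(1-\nu)^{1-\nu}\le\nu\le1-\beta\le1-\frac{\pi^2\beta^2}6\le\frac{\sin\pi\beta}{\pi\beta}=sc_0.$$
The last term of (11) therefore contributes at most $sc_0J_\nu$, and Lemma 1 completes the proof. ∎

**Lemma 3.** *For all $x>0$,*
$$x\psi(x)\le\Big(1+\tfrac13\big(x^{2\beta}+x^{1/2}+x^{1/2+\beta}\big)\Big)b(x).$$

*Proof.* Direct differentiation shows that
$$\frac d{du}\left[\frac{(2+u)(u^2-1)}{3u^2+2u+1}-\log u\right]=\frac{(u-1)^3(u+1)(3u+1)}{u(3u^2+2u+1)^2}.$$
The bracket vanishes at $u=1$, so it is nonnegative for all $u>0$. With $u=\sqrt x$, this rearranges to
$$(x-1)\log x\le\tfrac23(2+\sqrt x)\,b(x).$$
The logarithmic mean of $1$ and $x^\beta$ is at most their arithmetic mean. Hence
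$$x\psi(x)\le\frac{1+x^\beta}2(x-1)\log x\le\tfrac13(1+x^\beta)(2+\sqrt x)\,b(x).$$
Now expand and use $2x^\beta\le1+x^{2\beta}$. ∎

### C. Completion of the Proof

Since $\beta\le1/4$, Lemma 2 applies to $\xi=2\beta$, $\xi=\frac12$ and $\xi=\frac12+\beta$. Averaging the three inequalities and applying Lemma 3 proves (10). Thus $f\le g_\alpha$.

The $i$th term of (4) equals $\|a_i\|^2(r_i-1)(1-\rho[i]r_i^{-\alpha})$. It is nonpositive when $r_i$ lies between $1$ and $\rho[i]^{1/\alpha}$. For EM-SBL, $r_i=1+\|a_i\|^2(\rho[i]-1)$, and $\|a_i\|^2<1$ by (7). This ratio is positive and lies between $1$ and $\rho[i]$, hence in the required interval. ∎

## Appendix B: Proof of Theorem 2

### A. Convergence of the Iterates

Substituting (3) into Theorem 1 gives (5), where $1-\alpha p>0$. Coordinates with $\gamma_j[i]=0$ are handled by deleting their columns. If $T_1(\gamma_j)[i]=0$, the $i$th term of (4) is linear and we may let $\gamma[i]\downarrow0$.

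The sublevel sets of $f$ are compact, because
$$f(\gamma)\ge N\log\sigma^2+\log\big(1+\gamma[i]\|\phi_i\|^2/\sigma^2\big)\quad\text{for every }i.$$
So the iterates are bounded, and the entries of $T_2(\gamma_j)$ are bounded above and away from zero.

Put $u_j=\sqrt{\gamma_j}$ and $\tilde f(u)=f(u^2)$, a real analytic function on $\mathbb R^M$. Let
$$e_j=\|\nabla\tilde f(u_j)\|=2\,\|u_j\,T_2(\gamma_j)(1-\rho_j)\|.$$
For each $\theta>0$, the quotient $(x^\theta-1)/(x-1)$ extends to a positive continuous function on $[0,s]$. From (5) and $u_{j+1}=\rho_j^{p/2}u_j$, we obtain constants $c_1,c_2>0$ with
$$f(\gamma_j)-f(\gamma_{j+1})\ge c_1e_j^2,\qquad\|u_{j+1}-u_j\|\le c_2e_j.\tag{12}$$

We use the following result [12, Theorem 3.2]. Let $\tilde f$ be real analytic. Suppose that a bounded sequence satisfies
$$\tilde f(u_j)-\tilde f(u_{j+1})\ge c\,\|\nabla\tilde f(u_j)\|\,\|u_{j+1}-u_j\|$$
for some $c>0$, and that $\tilde f(u_{j+1})=\tilde f(u_j)$ implies $u_{j+1}=u_j$. Then the sequence converges.

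Both hypotheses follow from (12), so $\gamma_j\to\gamma_*$. Since $e_j\to0$, the limit is stationary. If $\nabla f(\gamma_*)[i]<0$, then $\gamma_*[i]=0$ and $\rho_j[i]>1$ for all large $j$. This is impossible when the iterates are positive, which proves (a).

### B. Stationary Points for Almost Every $Y$

At a stationary point with support $\mathcal S$ and covariance $\Sigma$, define
$$W=\Sigma^{-1}Y/\sqrt L,\qquad\mathcal V=\operatorname{span}_{\mathbb R}\{\phi_i\phi_i^H:i\in\mathcal S\},\qquad\langle A,B\rangle=\operatorname{tr}(\Sigma^{-1}A\Sigma^{-1}B).$$
The last expression is an inner product on Hermitian matrices. As a function of $\Sigma$, the objective has gradient $\Sigma^{-1}-WW^H$ for the trace pairing, and Hessian
$$\mathcal H(A,B)=2\operatorname{Re}\operatorname{tr}(W^HA\Sigma^{-1}BW)-\langle A,B\rangle.$$
Let $D_i$ be the component of $\phi_i\phi_i^H$ orthogonal to $\mathcal V$ for $\langle\cdot,\cdot\rangle$.

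**Lemma 4.** *For $Y$ outside a null set, every stationary point satisfies:*

1. *$\mathcal H$ is nondegenerate on $\mathcal V$;*
2. *$T_1[i]>0$ for all $i\in[M]$;*
3. *$D_iW=0$ whenever $\nabla f[i]=0$.*

*Proof.* There are finitely many supports, so fix $\mathcal S$. Stationarity implies
$$\operatorname{tr}(B\Sigma^{-1})=\operatorname{tr}(W^HBW)\qquad\text{for all }B\in\mathcal V.\tag{13}$$
On the convex set of positive definite matrices in $\sigma^2I+\mathcal V$, the function $\log\det$ has a negative definite Hessian. Its gradient is therefore a diffeomorphism onto an open set. Consequently, the matrices $W$ for which (13) has a solution in that convex set form an open set, on which the solution $\Sigma_W$ is unique and smooth.

Differentiating (13), the derivative of $\Sigma_W$ in a direction $Z$ is the unique $\Delta\in\mathcal V$ with
$$\langle B,\Delta\rangle+2\operatorname{Re}\operatorname{tr}(W^HBZ)=0\qquad\text{for all }B\in\mathcal V.\tag{14}$$
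Define
$$\Psi(W)=\sqrt L\,\Sigma_WW,\qquad\zeta_i(W)=\phi_i^H(\Sigma_W^{-1}-WW^H)\phi_i.$$
At any stationary point with support $\mathcal S$, we have $Y=\Psi(W)$ and $\nabla f[i]=\zeta_i(W)$.

We exclude the critical values of $\Psi$, which form a null set by Sard's theorem. For each $i$, we also exclude the images under $\Psi$ of the sets
$$\{W:\phi_i^HW=0\}\qquad\text{and}\qquad\{W:\zeta_i(W)=0,\ \zeta_i'(W)\ne0\}.$$
The first lies in a proper subspace and the second is a hypersurface. Their images are null, since $\Psi$ is smooth between spaces of equal dimension. For every remaining $Y$, property 2 holds because $T_1[i]=\|\phi_i^HW\|^2$.

Suppose that $0\ne\Delta\in\mathcal V$ satisfies $\mathcal H(B,\Delta)=0$ for all $B\in\mathcal V$. Then (14) holds with $Z=-\Sigma^{-1}\Delta W$, and in particular $Z\ne0$. The derivative of $\Psi$ in the direction $Z$ is $\sqrt L(\Delta W+\Sigma Z)=0$. So $Y$ would be a critical value. This proves property 1.

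Finally, apply (14) with $B=\phi_i\phi_i^H-D_i$, and use $\langle D_i,\Delta\rangle=0$. The derivative of $\zeta_i$ in an arbitrary direction $Z$ is then
$$-\langle\phi_i\phi_i^H,\Delta\rangle-2\operatorname{Re}\operatorname{tr}(W^H\phi_i\phi_i^HZ)=-2\operatorname{Re}\operatorname{tr}(W^HD_iZ).$$
If $\zeta_i(W)=0$, our exclusions force this to vanish for all $Z$. This proves property 3. ∎

From now on, $Y$ lies outside this null set.

### C. The Linear Rate

Use the preceding notation at the limit $\gamma_*$, and measure Hermitian matrices in the norm of $\langle\cdot,\cdot\rangle$. Split the complement of $\mathcal S$ into the set $\mathcal A$ where $\nabla f(\gamma_*)[i]=0$ and the set $\mathcal I$ where it is nonzero. For $\gamma\ge0$, write
$$\Sigma(\gamma)-\Sigma(\gamma_*)=\Delta+D+\sum_{i\in\mathcal I}\gamma[i]\phi_i\phi_i^H,\qquad\Delta\in\mathcal V,\quad D=\sum_{i\in\mathcal A}\gamma[i]D_i,$$
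and put $\epsilon=\sum_{i\in\mathcal I}\gamma[i]$.

The gradient at $\Sigma(\gamma_*)$ annihilates $\Delta$ and $D$. By Lemma 4, $DW=0$. Hence $\mathcal H(D,B)=0$ for $B\in\mathcal V$, and $\mathcal H(D,D)=-\|D\|^2$. As $\gamma\to\gamma_*$, Taylor's theorem gives
$$f(\gamma)-f(\gamma_*)=\sum_{i\in\mathcal I}\gamma[i]\nabla f(\gamma_*)[i]+\tfrac12\mathcal H(\Delta,\Delta)-\tfrac12\|D\|^2+o\big(\epsilon+\|\Delta\|^2+\|D\|^2\big),\tag{15}$$
$$\nabla f(\gamma)[k]=\mathcal H(\phi_k\phi_k^H,\Delta)+O\big(\epsilon+\|\Delta\|^2+\|D\|^2\big),\qquad k\in\mathcal S.\tag{16}$$

Take $\gamma=\gamma_j$ with $j$ large. The left side of (15) is nonnegative, so $\|D\|^2=O(\epsilon+\|\Delta\|^2)$. Nondegeneracy and (16) then give $\|\Delta\|=O(\epsilon+\|\nabla_{\mathcal S}f(\gamma_j)\|)$. Returning to (15),
$$f(\gamma_j)-f(\gamma_*)=O\big(\epsilon+\|\nabla_{\mathcal S}f(\gamma_j)\|^2\big)=O(e_j^2).$$
The last step uses $e_j^2=4\sum_i\gamma_j[i]\,\nabla f(\gamma_j)[i]^2$, in which the first factor stays away from zero on $\mathcal S$ and the second does so on $\mathcal I$.

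Together with (12), this shows that $f(\gamma_j)-f(\gamma_*)$ decays geometrically. By (12) again, so do $e_j$ and $\|u_{j+1}-u_j\|$. This proves (b).

Suppose now that all iterates are positive. For $i\in\mathcal A$, the ratios $\rho_j[i]$ tend to $1$ geometrically. The product $\prod_j\rho_j[i]^p$ then has a positive limit, contradicting $\gamma_j[i]\to0$. So $\mathcal A$ is empty, and part (a) gives
$$\nabla f(\gamma_*)[i]>0\qquad\text{for all }i\notin\mathcal S.\tag{17}$$

### D. Convergence to a Local Minimum

*Preimages of null sets.* The origin is stationary, so $\rho(0)>0$ by Lemma 4. The entries of $\rho$ are nonnegative rational functions, and hence are positive almost everywhere on the orthant. Where they are positive,
$$h'(\gamma)=\operatorname{diag}(\rho^p)\big(I+p\operatorname{diag}(\gamma/\rho)\,\rho'(\gamma)\big).\tag{18}$$
The determinant of the second factor is rational in $\gamma$ and equals $1$ at the origin. So $h$ is a local diffeomorphism on an open subset of the orthant of full measure. It follows that preimages of null sets under $h$, and under its iterates, are null. In particular, for almost every $\gamma_0$ all iterates are positive, and (17) holds.

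*Saddle points.* Let $\bar\gamma$ be a stationary point at which $\mathcal H$ has a negative direction in $\mathcal V$. By Lemma 4, $h$ is smooth on a neighborhood of $\bar\gamma$ in $\mathbb R^M$. By (18), $h'(\bar\gamma)$ is block triangular, and its block on the support is
$$I-p\operatorname{diag}(\bar\gamma/T_2)_{\mathcal S}\,\nabla^2_{\mathcal{SS}}f(\bar\gamma).$$
By Sylvester's law of inertia, this block has an eigenvalue greater than $1$.

Split $\mathbb R^M=E^u\oplus E^c$ according to the eigenvalues of $h'(\bar\gamma)$ of modulus greater than $1$ and at most $1$. Choose norms and numbers $\lambda_u>\lambda_c>1$ such that $h'(\bar\gamma)$ expands $E^u$ by at least $\lambda_u$ and has norm at most $\lambda_c$ on $E^c$. Give $\mathbb R^M$ the maximum of the two norms. Take a closed ball about $\bar\gamma$ on which $\|h'-h'(\bar\gamma)\|\le\delta<(\lambda_u-\lambda_c)/2$.

Suppose the difference $v$ of two points of the ball satisfies $\|v^u\|\ge\|v^c\|$. The difference of their images has $E^u$-component of norm at least $(\lambda_u-\delta)\|v^u\|$ and $E^c$-component of norm at most $(\lambda_c+\delta)\|v^u\|$. So the inequality persists, and a nonzero difference grows geometrically while both orbits remain in the ball.

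The closed set of points whose orbits never leave the ball therefore meets each translate of $E^u$ at most once. It is null by Fubini's theorem. The interiors of countably many such balls cover all the points $\bar\gamma$ in question. An orbit converging to one of these points eventually enters one of the corresponding null sets, so its initialization lies in a null set.

*The limit.* For almost every $\gamma_0$, we now know that (17) holds and that $\mathcal H$ is positive semidefinite on $\mathcal V$ at $\gamma_*$. By Lemma 4 it is positive definite there. Since $D=0$, equation (15) gives $f(\gamma)-f(\gamma_*)\ge c(\epsilon+\|\Delta\|^2)$ near $\gamma_*$. This implies (6).

*Sparsity.* Let the problem be real with $L=1$, and let the active columns have rank $k$. Positive definiteness of $\mathcal H$ makes $\Delta\mapsto\Delta W$ injective on $\mathcal V$. Its image lies in the span of the active columns, so $\dim\mathcal V\le k$. The outer products of $k$ independent active columns therefore span $\mathcal V$. If another active column has coordinate vector $w$ in this basis, then $ww^T$ is diagonal, so that column is parallel to a basis column. In the absence of parallel columns, $|\mathcal S|=k\le N$. ∎

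## Appendix C: Proof of Theorem 3

For $\varepsilon,z>0$, consider the problem
$$\sigma^2=1,\qquad\phi_1=(\varepsilon^{-1/2},1)^T,\qquad\phi_2=(\varepsilon^{-1/2},-1)^T,\qquad y=(0,\sqrt z)^T,$$
for which $\lambda_{\max}(R)=z$. At $\gamma=(v_1,v_2)$, put $d=\varepsilon+(1+\varepsilon)(v_1+v_2)+4v_1v_2$. Direct computation gives
$$f=\log\frac d\varepsilon+\frac{z(\varepsilon+v_1+v_2)}d,\qquad T_1[1]=\frac{z(\varepsilon+2v_2)^2}{d^2},\qquad T_2[1]=\frac{1+\varepsilon+4v_2}d.\tag{19}$$
The second entries of $T_1$ and $T_2$ follow by exchanging $v_1$ and $v_2$.

### A. Optimality of the Exponent $\alpha$

Take $z=s$, $\hat\gamma=(v,v)$ and $\gamma=(v+t,v-t)$. By (19),
$$f(\gamma)-f(\hat\gamma)=\frac{4(s-1-2v)\,t^2}{(\varepsilon+2v)(1+2v)^2}+O(t^4),\qquad g_\alpha(\gamma;\hat\gamma)-f(\hat\gamma)=\frac{2\alpha s\,t^2}{v(1+2v)^2}+O(t^4).$$
Majorization therefore requires
$$\alpha\ge\frac{2v}{\varepsilon+2v}\cdot\frac{s-1-2v}s.$$
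Letting $\varepsilon\to0$ and then $v\to0$ proves (a).

### B. An Orbit of Period Two

Let $k(v)=(\varepsilon+2v)^2/(1+\varepsilon+4v)$, an increasing function of $v$. Given $v_1\ne v_2$, choose $z=d/\sqrt{k(v_1)k(v_2)}$. Then $\rho[1]=1/\rho[2]=\sqrt{k(v_2)/k(v_1)}$. The update exchanges $v_1$ and $v_2$ exactly when
$$\frac{\log k(v_2)-\log k(v_1)}{\log v_2-\log v_1}=\frac2p.\tag{20}$$
By symmetry, the next update then exchanges them back.

Put $a=1/(s-4)$, $v_1=a/2$ and $v_2=(1+\eta)v_1$ with $\eta>0$. For every $\varepsilon>0$, we have $d\le(1+\eta)(\varepsilon+a)(1+a)$ and $k(v_2)\ge k(v_1)$. Hence
$$z\le(1+\eta)\frac{(1+a)(1+\varepsilon+2a)}{\varepsilon+a}\le(1+\eta)\Big(s-1+\frac2{s-4}\Big).$$
Since $s>6$, this is less than $s$ for small $\eta$.

At $\varepsilon=0$, the left side of (20) tends, as $\eta\to0$, to
$$\frac{2(1+a)}{1+2a}=\frac{2(s-3)}{s-2}>\frac2p.$$
Fix $\eta$ small enough for both strict inequalities. As $\varepsilon\to\infty$, the left side of (20) tends to $0$. By continuity, some $\varepsilon>0$ solves (20). This proves (b).

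### C. An Attracting Orbit of Period Two

*The problem.* Take $2n$ columns in $\mathbb R^{2+2n}$. The $i$th column stacks $\phi_1$ (for $i\le n$) or $\phi_2$ (for $i>n$) on top of $\sqrt\lambda$ times the $i$th unit vector of $\mathbb R^{2n}$. Pad $y$ with zeros.

Let $v_1$ and $v_2$ be the sums of $\gamma[i]/(1+\lambda\gamma[i])$ over the two groups. A Schur complement shows that the data term is that of the two-column problem at $v=(v_1,v_2)$, while the log-determinant gains the term $\sum_i\log(1+\lambda\gamma[i])$. Differentiating, for $i$ in group $k\in\{1,2\}$,
$$\rho[i]=\frac{T_1(v)[k]}{T_2(v)[k]+\lambda+\lambda^2\gamma[i]},\tag{21}$$
with $T_1$ and $T_2$ given by (19).

*The reduced map.* The set on which $\gamma[i]=me^{\ell}/(2n)$ in the first group and $\gamma[i]=me^{-\ell}/(2n)$ in the second is invariant. For $m>0$, the induced map on $(\ell,m)$ depends smoothly on $(1/n,\varepsilon)$, including at $(0,0)$. We study that limit first.

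Since $C>1$, we can choose $\ell_0>0$ so small that $\kappa=C\ell_0/\sinh\ell_0$ exceeds $\cosh\ell_0$. Put $m_0=\kappa-\cosh\ell_0$, $z=s$ and $\mu=1/\lambda=\kappa^2/s$, so that $p=1+C\mu/\kappa^2$. Define
$$\omega=\cosh\ell+m,\qquad B_\pm=1+\mu\,\frac{1+2me^{\pm\ell}}{m\omega}.$$
In the limit we have $d=m\omega$, and the two values of (21) are $\kappa^2e^{-2\ell}/(\omega^2B_-)$ and $\kappa^2e^{2\ell}/(\omega^2B_+)$. One update followed by an exchange of the groups therefore gives
$$\ell^+=(2p-1)\ell-\frac p2\log\frac{B_+}{B_-}=\ell+2\mu\Big(\frac{C\ell}{\kappa^2}-\frac{\sinh\ell}\omega\Big)+O(\mu^2),$$
$$m^+=m\Big(\frac\kappa\omega\Big)^{2p}(B_+B_-)^{-p/2}=m\Big(\frac\kappa\omega\Big)^2+O(\mu).$$

*The fixed point.* In the coordinates $(\ell,\omega)$, the function $\big((\ell^+-\ell)/\mu,\ \omega^+-\omega\big)$ extends smoothly to $\mu=0$. There it vanishes at $(\ell_0,\kappa)$, and its Jacobian is upper triangular with diagonal entries
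$$-A=-\frac2\kappa\Big(\cosh\ell_0-\frac{\sinh\ell_0}{\ell_0}\Big)<0\qquad\text{and}\qquad-\frac{2m_0}\kappa\in(-2,0).$$
The implicit function theorem gives a fixed point within $O(\mu)$ of $(\ell_0,\kappa)$. The Jacobian of the reduced map at this point has off-diagonal entries $O(\mu)$, and its eigenvalues are
$$1-A\mu+O(\mu^2)\qquad\text{and}\qquad1-2m_0/\kappa+O(\mu).$$
Both lie in $(-1,1)$ when $s$ is large. For each such $s$, the attracting fixed point persists for large finite $n$ and small $\varepsilon>0$. The update commutes with the exchange of the groups and $\ell\ne0$, so we obtain an orbit of (3) of period two.

*Stability in the full space.* Perturbations with zero sum in each group complement the invariant set, and they leave $v$ unchanged to first order. By (21), one update multiplies them, in logarithmic coordinates, by
$$1-p\,\frac{\lambda^2\gamma[i]}{T_2(v)[k]+\lambda+\lambda^2\gamma[i]}.$$
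This lies in $(-1,1)$, because $p<2$ for large $s$. Thus the Jacobian of $h\circ h$ along the orbit has spectral radius less than $1$.

The orbit, together with a neighborhood that it attracts, therefore persists under small changes of $y$. Restricting to nearby $y$ with $\|y\|^2<s$ gives the open set in (c). ∎
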